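\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs,graphicx}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bk}{\bm k}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bb}{\bm b}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bze}{{\bm\zeta}}
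\newcommand{\DUAF}{\mathtt{DUAF}}
\newcommand{\EUAF}{\mathtt{EUAF}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\flo}{fl}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\lab}{lab}

\title{Sobolev Approximation by Fixed-Size Neural Networks\\ with an Elementary Analytic Sigmoid:\\ Optimal Size and Optimal Parameter Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how small a fixed-size neural network can be, and how slowly its parameters can grow, when it approximates a function together with its derivatives. We use the single activation function $\sigma(t)=\frac1\pi\bigl(2\arctan t+\frac{\cos t}{1+t^2}\bigr)$, which is elementary, real analytic, strictly increasing and sigmoidal. We first show that $\sigma$-activated networks of depth $11$ and explicit width approximate every $f\in W^{s,\infty}((a,b)^d)$ to any accuracy in the $W^{s-1,\infty}$-norm. This answers a question of Li, Yang and Zhang and removes the factor $4^d$ from their width bound. We then prove that, for all $d\ge1$ and $s\ge3$, the least number of neurons with this property is $\binom{s+d-1}{d}$ up to absolute constant factors. No other smooth elementary activation gains more than a constant factor. With parameters bounded by $B$, both architectures achieve an error of order $(\log B)^{-(s-r)/d}$ in $W^{r,\infty}$, $0\le r<s$, on the unit ball. This rate is optimal among Lipschitz activations, and only one bias needs to depend on the target.
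\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are widely used as trial functions for differential equations and variational problems. In these applications the derivatives of a network matter as much as its values, so the error should be measured in a Sobolev norm. For standard activations such as ReLU and $\tanh$, Sobolev error bounds are available \cite{GKP,DLM}, and the networks in these bounds grow as the error decreases.

A different regime is possible with special activations. An activation is called super-expressive if one fixed architecture reaches every accuracy through the choice of its parameters. Such activations were first found for the uniform norm \cite{MP,Y21,SYZ}. Li, Yang and Zhang \cite{LYZ} extended the phenomenon to derivatives. Put
\[
 M_{s,d}:=\binom{s+d-1}{d},
\]
the number of partial derivatives of order less than $s$ in $d$ variables. Their main theorem \cite[Theorem~2.2]{LYZ} approximates every $f\in W^{s,\infty}((a,b)^d)$ in the $W^{s-1,\infty}$-norm by networks of width $\cO(4^d(s+d)M_{s,d})$ and depth $\cO(s+d)$. Its activations $\DUAF_n$ are glued from several pieces and are not analytic. Their sigmoidal variants have finite smoothness $n$ and cover the orders $s\le n$.

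This leaves three questions. The first, posed at the end of \cite{LYZ}, is whether one activation can be elementary, analytic, sigmoidal and super-expressive in Sobolev norms. The second, also raised there, is how the size must depend on $s$ and $d$. The third is how large the parameters must be, since the density argument of \cite{LYZ} gives no bound on them.

We answer the first question affirmatively with an explicit function $\sigma$ that serves all $s$ and $d$. For this function we settle the second question for all $s\ge3$: the least number of neurons is of order $M_{s,d}$, with constants independent of both $s$ and $d$. We also settle the third: for error $\varepsilon$ in $W^{s-1,\infty}$, the logarithm of the parameter bound has optimal order $\varepsilon^{-d}$. One architecture attains both optimal orders.

\subsection{Comparison with existing super-expressive activations}

Table~\ref{tab:comparison} lists the closest results. In it, $C^\beta$ denotes a H\"older class, and $B$ bounds the parameters used to reach error $\varepsilon$ on the unit ball of the target space.

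\begin{table}[ht]
\centering
\caption{Fixed-size approximation results}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llllll}
\toprule
Reference & Activation & Target & Norm & Neurons & $\log B$\\
\midrule
Maiorov--Pinkus \cite{MP} & analytic sigmoid, no closed form & $C$ & $L^\infty$ & $\cO(d^2)$ & not given\\
Shen--Yang--Zhang \cite{SYZ} & $\EUAF$, Lipschitz & $C$ & $L^\infty$ & $\cO(d^2)$ & not given\\
Fan et al.\ \cite{FLWW} & several, including floor & $C^\beta$, $\beta\ge1$ & $L^\infty$ & fixed & $\cO(\varepsilon^{-2d/\beta}\log\frac1\varepsilon)$\\
Li et al.\ \cite{LSYZ} & piecewise elementary, Lipschitz & $C^\beta$, $\beta\le1$ & $L^p$, $p<\infty$ & $\cO(d)$ & $\Theta(\varepsilon^{-d/\beta})$\\
Cheng--Wang--Wang \cite{CWW} & piecewise constant & $C^\beta$, $\beta\le1$ & $L^\infty$ & $d+1$ & $\cO(\varepsilon^{-d/\beta})$\\
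Li--Yang--Zhang \cite{LYZ} & $C^\infty$, not sigmoidal & $W^{s,\infty}$ & $W^{s-1,\infty}$ & $\cO(4^d(s+d)^2M_{s,d})$ & not given\\
Li--Yang--Zhang \cite{LYZ} & $C^n$ sigmoid, $n\ge s$ & $W^{s,\infty}$ & $W^{s-1,\infty}$ & $\cO(n^44^d(s+d)^2M_{s,d})$ & not given\\
This paper & elementary analytic sigmoid & $W^{s,\infty}$ & $W^{s-1,\infty}$ & $\Theta(M_{s,d})$ for $s\ge3$ & $\Theta(\varepsilon^{-d})$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Contribution and related work}

Formulas of bounded complexity that approximate all continuous functions on an interval were found by Boshernitzan \cite{Bos} and by Laczkovich and Ruzsa \cite{LR}. Yarotsky \cite{Y21} obtained fixed-size networks from the pair $\{\sin,\arcsin\}$ and from a piecewise elementary $C^1$ sigmoid with a damped oscillating tail. The form of $\sigma$ is modelled on that tail. Our overall plan also comes from \cite{Y21,SYZ,LYZ}: locate the grid cell of the input, read data from a table stored in one real number, and glue shifted grids together.

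Parameter growth has recently been studied for function values. Li, Shen, Yang and Zhang \cite{LSYZ} found the optimal growth in $L^p$, $p<\infty$, for H\"older exponents at most one. They also extended their bit-complexity rate to other elementary activations, among them a sigmoidal family and a real analytic family. Cheng, Wang and Wang \cite{CWW} reached the optimal neuron count and bit complexity in the uniform norm with a discontinuous activation. Fan, Li, Wang and Wang \cite{FLWW} treated higher smoothness with a larger exponent. These results do not control derivatives of the error. Networks in which very few parameters depend on the target appear in \cite{SYZ2,CWW}.

The first contribution of this paper is the analytic activation. An analytic network cannot contain an exact staircase or a compactly supported cutoff. We show that both can be replaced by $\sigma$-activated networks, with control of derivatives and with only a polynomial loss in the parameter bound. Two ingredients here are standard: monomials are obtained from difference quotients in the weights \cite{Mh}, and symmetric polynomials from power sums \cite{SW}.

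The second contribution is the optimal size. Shifting the grid along the diagonal, as Kolmogorov did \cite{Kol}, reduces the number of grids to $\cO(d)$. A Taylor polynomial on each grid would still cost $dM_{s,d}$ neurons. We distribute the Taylor data among the grids by a real Reed--Solomon code \cite{RS}, so that the total cost, including decoding, is $\cO(M_{s,d})$. The computations use polar forms \cite{Ram}, and the simplest of our formulas is related to Han's multi-node expansion \cite{Han}. The matching lower bound adapts the derivative count of Hilbert and Ostrowski \cite{Os} to elementary activations; see \cite{Y23} for related algebraic constraints on function values.

The third contribution is the optimal parameter growth in all the norms $W^{r,\infty}$, $r<s$. To avoid a logarithmic loss we use two scales and store each local pattern of the residual once. This device follows the cache construction of \cite{Y17}, and the patterns are counted as in Kolmogorov and Tikhomirov \cite{KT}. The lower bound is a packing argument, as in \cite{KT,LSYZ}.

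\subsection{Organization of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} fixes notation and outlines the proof. Section~\ref{sec:primitives} develops the operations available to $\sigma$-activated networks. Section~\ref{sec:proof-main} proves the approximation theorem, using an algebraic proposition established in Section~\ref{sec:formulas}. Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Main results}\label{sec:main}

Throughout, $d,s\in\N=\{1,2,\dots\}$ and $\Omega=(a,b)^d$.

\subsection{The activation function}

We define
\begin{equation}\label{eq:sigma}
 \sigma(t):=\frac1\pi\Bigl(2\arctan t+\frac{\cos t}{1+t^2}\Bigr),\qquad t\in\R.
\end{equation}
This function is real analytic on $\R$, each of its derivatives is bounded, and $\sigma(t)\to\pm1$ as $t\to\pm\infty$. It is strictly increasing because
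\[
 \sigma'(t)=\frac{1}{\pi(1+t^2)}\Bigl(2-\sin t-\frac{2t}{1+t^2}\cos t\Bigr)\ge\frac{2-\sqrt2}{\pi(1+t^2)}.
\]
Its two summands can be separated by parity:
\begin{equation}\label{eq:parity}
 \arctan t=\frac\pi4\bigl(\sigma(t)-\sigma(-t)\bigr),\qquad
 \frac{\cos t}{1+t^2}=\frac\pi2\bigl(\sigma(t)+\sigma(-t)\bigr).
\end{equation}

\subsection{Sobolev approximation using \texorpdfstring{$\sigma$}{sigma}}

Set $J_{1,d}:=1$ and $J_{s,d}:=\binom{s+d-2}{d}$ for $s\ge2$.

\begin{theorem}[Fixed-size approximation with bounded parameters]\label{thm:main}
Let $d,s\in\N$. There are a network architecture, depending only on $d$ and $s$, and a constant $C=C(d,s,a,b)$ with the following property. For every $B\ge2$ and every $f$ with $\|f\|_{W^{s,\infty}(\Omega)}\le1$, some $\sigma$-activated network $\Phi$ with this architecture and with all parameters in $[-B,B]$ satisfies
\begin{equation}\label{eq:rate}
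 \|\Phi-f\|_{W^{r,\infty}(\Omega)}\le C(\log B)^{-(s-r)/d},\qquad r=0,1,\dots,s.
\end{equation}
For given $B$, all parameters except one bias in the first layer are independent of $f$. The architecture can be chosen in either of two ways.
\begin{enumerate}
\item[\textnormal{(i)}] It has depth $11$ and width at most $8d(8d+5J_{s,d})$.
\item[\textnormal{(ii)}] If $s\ge3$, it has at most $C_*M_{s,d}$ hidden neurons in total and depth at most $C_*s$, where $C_*$ is an absolute constant.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof-main}. For $s=2$, part (i) gives width $64d^2+40d$ and depth $11$, compared with width $4^d(5d^2+8d+3)$ and depth $2d+5$ in \cite[Theorem~2.1]{LYZ}. The constant $C_*$ is large, and we have not tried to optimize it.

Scaling the output layer removes the normalization of $f$. Smooth functions on $\overline\Omega$ are dense in $C^{s-1}(\overline\Omega)$ and in $W^{s-1,p}(\Omega)$ for $p<\infty$. We therefore obtain the following answer to the question of \cite{LYZ}.

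\begin{corollary}[Super-expressiveness in Sobolev norms]\label{cor:dense}
Fix either architecture of Theorem~\ref{thm:main}. For every $f\in W^{s,\infty}(\Omega)$ and $\varepsilon>0$, some $\sigma$-activated network $\Phi$ with this architecture satisfies
\[
 \|\Phi-f\|_{W^{s-1,\infty}(\Omega)}<\varepsilon .
\]
These networks are also dense in $C^{s-1}(\overline\Omega)$ and in $W^{s-1,p}(\Omega)$ for $1\le p<\infty$.
\end{corollary}

\begin{remark*}
The case $r=s$ of \eqref{eq:rate} says that the approximants stay bounded in $W^{s,\infty}$. Interpolation between $r=s-1$ and $r=s$ bounds the error in $C^{s-1,\gamma}(\overline\Omega)$ by $C(\log B)^{-(1-\gamma)/d}$ for $0<\gamma<1$. Thus the loss of smoothness can be made arbitrarily small without changing the architecture.
\end{remark*}

\subsection{Optimality of the size}

For $m\in\N$ and $\varrho\in C^m(\R)$, let $\nu_m(\varrho)$ be the least dimension of a semialgebraic subset of $\R^m$ that contains the curve $\{(\varrho'(t),\dots,\varrho^{(m)}(t)):t\in\R\}$. The derivatives of $\sigma$ are rational functions of the point $(t,\cos t,\sin t)$, which lies on a cylinder. Hence $\nu_m(\sigma)\le2$ for all $m$.

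More generally, an analytic elementary function lies in a differential field of some finite transcendence degree $\nu$ over $\mathbb C$. Any $\nu+1$ of its derivatives are then algebraically dependent, so the Zariski closure of the curve has dimension at most $\nu$. Therefore $\sup_m\nu_m(\varrho)<\infty$ for every analytic elementary activation. The same holds for a smooth activation glued from finitely many analytic elementary pieces and their translates, such as $\DUAF_\infty$.

\begin{theorem}[Lower bound for the number of neurons]\label{thm:neurons}
Let $s\ge2$ and $\varrho\in C^{s-1}(\R)$. Suppose that the $\varrho$-activated networks of a fixed architecture with $N$ hidden neurons approximate every $f\in W^{s,\infty}(\Omega)$ to any accuracy in $W^{s-1,\infty}(\Omega)$. Then
\[
 \nu_{s-1}(\varrho)\,N\ge M_{s,d}-1.
\]
This remains true if skip connections are allowed.
\end{theorem}

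The proof is in Section~\ref{sec:lower}. Combining it with Corollary~\ref{cor:dense} determines the minimal size.

\begin{corollary}[Minimal size]\label{cor:size}
For all $d\ge1$ and $s\ge3$, the least number $N_{\min}$ of hidden neurons with which a fixed $\sigma$-activated architecture has the approximation property of Theorem~\ref{thm:neurons} satisfies
\[
 \tfrac12(M_{s,d}-1)\le N_{\min}\le C_*M_{s,d}.
\]
\end{corollary}

\subsection{Optimality of the parameter growth}

No other fixed architecture and no other Lipschitz activation can improve the rate \eqref{eq:rate}. The following statement is also proved in Section~\ref{sec:lower}.

\begin{theorem}[Lower bound for the parameters]\label{thm:parameters}
Let $\varrho:\R\to\R$ be Lipschitz, let $0\le r<s$ be an integer, and fix an architecture. There is $c>0$ such that, for all $B\ge2$,
\[
 \sup_{\|f\|_{W^{s,\infty}(\Omega)}\le1}\ \inf_\Phi\|\Phi-f\|_{W^{r,\infty}(\Omega)}\ge c(\log B)^{-(s-r)/d}.
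\]
The infimum is over the $\varrho$-activated networks $\Phi\in W^{r,\infty}(\Omega)$ with this architecture and with parameters in $[-B,B]$.
\end{theorem}

\section{Preliminaries and proof roadmap}\label{sec:prelim}

\subsection{Basic notation}

From now on we write $m:=s-1$, $M:=M_{s,d}$ and $J:=J_{s,d}$.
\begin{itemize}
\item $\mathcal P_m$ is the space of polynomials of degree at most $m$ on $\R^d$. Its dimension is $M$.
\item For an open set $X$, $\|g\|_{C^k(X)}:=\max_{|\ba|\le k}\sup_X|D^\ba g|$.
\item $\bm1:=(1,\dots,1)$, and the floor function acts on vectors componentwise.
\item The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $s$. In Sections~\ref{sec:proof-main} and~\ref{sec:formulas}, $\cO(\cdot)$ hides only absolute constants.
\end{itemize}

\subsection{Neural networks and circuits}

A $\varrho$-activated network of depth $\Delta$ is a map $\mathcal A_\Delta\circ\varrho\circ\mathcal A_{\Delta-1}\circ\dots\circ\varrho\circ\mathcal A_0$, where the $\mathcal A_i$ are affine and $\varrho$ acts componentwise. Its architecture is the list of sizes of its $\Delta$ hidden layers, and its width is the largest of these. Its parameters are the weights and biases of the $\mathcal A_i$.

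We describe networks through circuits. A \emph{circuit} is a finite sequence of nodes. Each node applies a fixed map, its \emph{primitive}, to an affine function of the input and of the outputs of earlier nodes. The output of the circuit is again such an affine function. The entries of all these affine maps are the \emph{coefficients}.

In a \emph{layered} circuit, each node occupies one or more consecutive layers and reads only nodes that end in the layer just before it begins. The input counts as layer $0$, and the output reads only the last layer. A value that is needed later is \emph{carried} by identity nodes.

\subsection{Sobolev spaces}

We use $\|f\|_{W^{s,\infty}}=\max_{|\ba|\le s}\|D^\ba f\|_{L^\infty}$ and $|f|_{W^{s,\infty}}=\max_{|\ba|=s}\|D^\ba f\|_{L^\infty}$. There is a bounded extension operator $W^{s,\infty}(\Omega)\to W^{s,\infty}(\R^d)$ \cite[Chapter~VI, Theorem~5]{St}. We identify $F\in W^{s,\infty}(\R^d)$ with its representative in $C^m$. If $P\in\mathcal P_m$ is the Taylor polynomial of $F$ at $\bz_0$, then
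\begin{equation}\label{eq:taylor}
 \|F-P\|_{W^{s,\infty}(\bz_0+(-2,2)^d)}\le C|F|_{W^{s,\infty}(\R^d)}.
\end{equation}

\subsection{Proof ideas and roadmap}

We rescale so that grid cells have side one, and use $2d$ diagonal shifts of the grid. Let $\bk_j(\bz)$ be the index of the cell of the $j$-th grid that contains $\bz$. A network can compute $\bk_j$ accurately except near the walls of that grid. Each coordinate of $\bz$ is near a wall of at most one grid, so at least $d$ grids are usable at every point.

The approximant is built from an identity
\[
 P(\bz)=\sum_{i=1}^nW_i(\bz)\,(\mathcal D_iP)\bigl(\bk_{j(i)}(\bz)\bigr),\qquad P\in\mathcal P_m.
\]
Here $\mathcal D_i$ is a differential operator, and the periodic weight $W_i$ vanishes near the walls of grid $j(i)$. The network computes the weights and reads the other factors from a table. Its size is thus governed by $n$ and by the cost of the weights. Treating unusable grids as erasures in a code brings both down to $\cO(M)$.

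The parameter bound is governed by the number of bits in the table. A direct table for $K^d$ cells has about $K^d\log K$ bits. We first approximate on a grid that is coarser by a factor $L\asymp(\log K)^{1/d}$. The rounded residual then has at most $K^{1/2}$ different patterns on blocks of $L^d$ cells. Storing one label per block and each pattern once takes $CK^d$ bits. Every step of the network realization changes the parameter bound only polynomially, so $\log B\le CK^d$.

\section{Algebraic and analytic properties of \texorpdfstring{$\sigma$}{sigma}}\label{sec:primitives}

In this section the constants may also depend on the fixed list of nodes of the circuit at hand, but never on its coefficients or on $R$. We start with a perturbation estimate. It is a quantitative form of the activation replacement argument in \cite{LYZ}.

\begin{lemma}[Stability of circuits]\label{lem:stability}
Let $R\ge2$, and consider a circuit with coefficients in $[-R,R]$ on an open set $X\subseteq[-R,R]^k$. For each node, let $O$ be the open $1/R$-neighborhood of the set of arguments that it receives, and assume that its primitive satisfies $\|g\|_{C^{s+1}(O)}\le R$. There is a constant $C$ such that, if each $g$ is replaced by a map $\tilde g$ with
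\[
 \|\tilde g-g\|_{C^s(O)}\le\eta\le R^{-C},
\]
then the output changes by at most $R^C\eta$ in $C^s(X)$.
\end{lemma}

\begin{proof}
Let $u$ and $\tilde u$ be the original and perturbed arguments of a node, as functions on $X$. We show by induction over the nodes that $\|u\|_{C^s}\le R^C$ and $\|\tilde u-u\|_{C^s}\le R^C\eta$. Suppose this holds at one node. If $\eta$ is a sufficiently small power of $R$, the segment from $u(\bx)$ to $\tilde u(\bx)$ lies in $O$. Write
\[
 \tilde g\circ\tilde u-g\circ u=(\tilde g-g)\circ\tilde u+(g\circ\tilde u-g\circ u).
\]
By the chain rule, each derivative of order at most $s$ of a composition is a fixed sum of products. Each product contains one derivative of the outer map and at most $s$ derivatives of the inner map. This gives $\|g\circ u\|_{C^s}\le R^C$ and bounds the first term by $R^C\eta$. For the second term we change one factor at a time, using
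\[
 |D^\ba g(\tilde u)-D^\ba g(u)|\le CR|\tilde u-u|,\qquad|\ba|\le s,
\]
and obtain the same bound. An affine map multiplies these bounds by at most $CR$, which completes the induction.
\end{proof}

\begin{definition}[Simulable primitives]
A primitive $g$ on $\R^k$ is \emph{simulable} with depth $\Delta$ and width $N$ if there is $C$ such that, for every $R\ge2$, the following hold on $(-R,R)^k$. First, $\|g\|_{C^{s+1}}\le R^C$. Second, some $\sigma$-activated network of depth $\Delta$, width $N$ and parameters bounded by $R^C$ differs from $g$ by at most $1/R$ in $C^s$. For the reciprocal $1/u$, the domain $(-R,R)$ is replaced by $(1/2,R)$.
\end{definition}

In a layered circuit such a primitive occupies $\Delta$ layers and counts as $N$ neurons in each.

\begin{lemma}[From circuits to networks]\label{lem:compile}
Let $R\ge2$. Consider a layered circuit of simulable primitives, with coefficients in $[-R,R]$, on an open set $X\subseteq[-R,R]^k$. Assume that all reciprocal nodes receive arguments at least $1$. Then a $\sigma$-activated network with the same depth and layer sizes, and with parameters bounded by $R^C$, differs from the circuit by at most $1/R$ in $C^s(X)$. It is obtained by substituting for each primitive a network that depends only on $R$ and the list of nodes.
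\end{lemma}

\begin{proof}
The primitives have polynomial growth, so all arguments are bounded by a fixed power of $R$. Lemma~\ref{lem:stability} therefore applies with $R$ replaced by such a power. Simulate each primitive with $R$ replaced by a still larger power, and merge consecutive affine maps. Each resulting parameter is a sum of boundedly many products of at most three numbers of size $R^C$.
\end{proof}

The next lemma lists the primitives that we need.

\begin{lemma}[Basic primitives]\label{lem:primitives}
The following maps are simulable.
\begin{enumerate}
\item[\textnormal{(a)}] $\bu\mapsto(\bu^\ba)_{\ba\in\Lambda}$, for a finite downward closed set $\Lambda$ of multi-indices, with depth $1$ and width $|\Lambda|-1$. In particular, the identity costs one neuron and a product of two numbers costs three.
\item[\textnormal{(b)}] $\arctan u$, $\cos u$ and $1/u$, each with depth $1$ and width $2$.
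\item[\textnormal{(c)}] $u/(1+v^2)$, with depth $1$ and width $4$.
\item[\textnormal{(d)}] Any piecewise polynomial $\chi\in C^{s+1}(\R)$ of degree at most $2s+3$ that has at most $4d-2$ knots and is constant near $-\infty$, with depth $2$ and width $2s+12d$.
\item[\textnormal{(e)}] The vector $(e_1(\bu),\dots,e_d(\bu))$ of elementary symmetric polynomials of $\bu\in\R^d$, with depth $2$ and width $d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The growth bounds are clear. All errors below are measured in $C^s$ on the domain given in the definition. In each case it suffices to take $\lambda$ or $1/h$ comparable to a large fixed power of $R$.

(a) Since $\sigma$ is analytic and not a polynomial, there is a point $t_*$ at which none of its derivatives vanishes. For $\bm0\ne\ba\in\Lambda$, the integral formula for finite differences gives
\[
 h^{-|\ba|}\sum_{\bm\beta\le\ba}(-1)^{|\ba-\bm\beta|}\binom{\ba}{\bm\beta}\sigma(t_*+h\bm\beta\cdot\bu)
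 =\bu^\ba\int\sigma^{(|\ba|)}(t_*+h\bm w\cdot\bu)\,d\mu(\bm w),
\]
where $\mu$ is a probability measure on $\prod_p[0,\alpha_p]$. The right side is within $R^Ch$ of $\sigma^{(|\ba|)}(t_*)\bu^\ba$. We need one neuron for each nonzero $\bm\beta\in\Lambda$.

(b) The arctangent is represented exactly by \eqref{eq:parity}. For $\lambda\in2\pi\N$ with $\lambda\ge2R$,
\[
 \frac{\pi\lambda^2}{2}\bigl(\sigma(\lambda+u)+\sigma(-\lambda-u)\bigr)=\frac{\lambda^2}{1+(\lambda+u)^2}\cos u
\]
is within $CR/\lambda$ of $\cos u$. For $u>1/2$,
\[
 \lambda\Bigl(\frac\pi2-\arctan\lambda u\Bigr)=\int_0^1\frac{u\,dt}{u^2+t^2\lambda^{-2}}
\]
is within $C\lambda^{-2}$ of $1/u$.

(c) The quotient $h^{-1}(\arctan(v+hu)-\arctan v)=\int_0^1u\,(1+(v+thu)^2)^{-1}dt$ has error at most $R^Ch$.

(d) Up to an additive constant, $\chi(u)=\sum_ip_i(u)1_{\{u>x_i\}}$, where $x_i$ runs over the knots and the polynomial $p_i$ is divisible by $(u-x_i)^{s+2}$. Replace each indicator by $\frac12+\frac1\pi\arctan\lambda(u-x_i)$. For $u\ne x_i$ this changes the indicator by $-\frac1\pi\arctan\frac1{\lambda(u-x_i)}$, whose derivative of order $l\le s$ is at most $C\lambda^{-1}|u-x_i|^{-l-1}$ in absolute value. By Leibniz's rule and the zero of $p_i$, the total error is at most $R^C/\lambda$. The bound extends to the knots by continuity.

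The first layer computes the powers of $u$ and the arctangents, with $2s+3+2(4d-2)$ neurons. The second computes the products, with $3(4d-2)$ neurons. Now apply Lemma~\ref{lem:compile}.

(e) Let $\mathrm{Exp}$ and $\mathrm{Log}$ be the Taylor polynomials of degree $d$ at $0$ of $e^t$ and $\log(1+t)$. Comparing power series in $h$ with $\prod_p(1+hu_p)$ gives
\[
 S(h,\bu):=\mathrm{Exp}\Bigl(\sum_{p=1}^d\mathrm{Log}(hu_p)\Bigr)=1+\sum_{i=1}^dh^ie_i(\bu)+h^{d+1}S_1(h,\bu)
\]
for a polynomial $S_1$. The matrix $(l^i)_{1\le l,i\le d}$ is invertible. Hence $e_i(\bu)$ is within $R^Ch$ of $h^{-i}\sum_{l=1}^dc_{i,l}(S(lh,\bu)-1)$ for suitable constants $c_{i,l}$. The first layer computes the powers of the $u_p$ up to degree $d$. The second evaluates $\mathrm{Exp}$ at $d$ arguments. Each uses $d^2$ neurons, and Lemma~\ref{lem:compile} applies.
\end{proof}

To find the cell of a point we use the analytic staircase
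\[
 \flo_\lambda(t):=t-\frac12+\frac1\pi\arctan\frac{\frac12\lambda^2\sin2\pi t}{1+(\lambda\sin\pi t)^2},\qquad\lambda\ge1.
\]

\begin{lemma}[Staircase map]\label{lem:floor}
The function $\flo_\lambda$ is a layered circuit of simulable primitives, with depth $3$, width $5$ and coefficients bounded by $C\lambda^2$. For $R\ge2$ it differs from the floor function by at most $R^C\lambda^{-2}$ in $C^s(\{t:\dist(t,\Z)>1/R\})$.
\end{lemma}

\begin{proof}
The three layers contain two shifted cosines, the primitive (c), and an arctangent, respectively. One more neuron carries $t$. Put
\[
 g(t,\eta):=t-\frac12+\frac1\pi\arctan\frac{\sin\pi t\cos\pi t}{\eta+\sin^2\pi t}.
\]
Then $g(t,\lambda^{-2})=\flo_\lambda(t)$, and $g(t,0)=\lfloor t\rfloor$ for $t\notin\Z$. On the stated set $|\sin\pi t|\ge2/R$. Thus $|\partial_\eta\partial_t^lg|\le R^C$ for $0\le\eta\le1$ and $l\le s$. Integration in $\eta$ gives the estimate.
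\end{proof}

Nested periodic functions fit finite tables by the density of irrational windings \cite{Y21,Y23}. We choose the inner frequency so that the table can instead be written digit by digit, which gives an explicit bound.

\begin{lemma}[A table stored in one phase]\label{lem:memory}
Let $U\ge1$ and $H\ge2$ be integers, let $A>0$, and put $\theta:=\arccos\frac1{2H}$. For any $\mu_1,\dots,\mu_U\in[-A,A]$ there is $\phi\in[0,\pi/2]$ such that
\[
 \rd(i,\phi):=A\cos\Bigl(2\pi H^U\bigl[\cos(i\theta+\phi)+\cos(i\theta-\phi)\bigr]\Bigr)
\]
satisfies $|\rd(i,\phi)-\mu_i|\le\pi A/H$ for $i=1,\dots,U$. The map $\rd$ is a layered circuit with two layers, of sizes $4$ and $2$.
\end{lemma}

\begin{proof}
The numbers $\gamma_i:=2\cos i\theta$ satisfy $\gamma_0=2$, $\gamma_1=1/H$ and $\gamma_{i+1}=\gamma_i/H-\gamma_{i-1}$. For $i\ge1$, $\gamma_i$ is therefore a monic integer polynomial of degree $i$ in $1/H$. Hence $H^{l-1}\gamma_i\in\Z$ for $l>i$, and $H^{i-1}\gamma_i\in1/H+\Z$. If $w=\sum_{l=1}^Uw_lH^{l-1}$ with digits $w_l\in\{0,\dots,H-1\}$, then
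\[
 w\gamma_i\equiv\sum_{l<i}w_lH^{l-1}\gamma_i+\frac{w_i}H\pmod1.
\]
Choose $w_1,w_2,\dots$ in turn so that $w\gamma_i$ is within $1/(2H)$ of $\frac1{2\pi}\arccos(\mu_i/A)$ modulo $1$. For $\phi:=\arccos(w/H^U)$, the addition formula gives $\rd(i,\phi)=A\cos(2\pi w\gamma_i)$, and the estimate follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first set up the shifted grids and the identities that reproduce polynomials. We then apply these identities to rounded derivatives of the target, and finally realize the result by a network.

\subsection{Shifted grids and reproduction formulas}

Throughout Sections~\ref{sec:proof-main} and~\ref{sec:formulas}, $j$ ranges over $\{0,\dots,2d-1\}$ and $p$ over $\{1,\dots,d\}$. For $\bz\in\R^d$ put
\[
 t_j:=\frac j{4d},\qquad\bk_j(\bz):=\lfloor\bz+t_j\bm1\rfloor,\qquad\by_j(\bz):=\bz-\bk_j(\bz)\in[-1,1]^d.
\]
The $2d$ numbers $\cos2\pi t_j$ are distinct. Fix $\chi:\R\to[0,2d-1]$ as in Lemma~\ref{lem:primitives}(d) with $\chi=j$ near $\cos2\pi t_j$. To obtain it, join consecutive plateaus by rescaled copies of $\int_0^ut^{s+1}(1-t)^{s+1}dt$. Choose $\delta\in(0,1/4)$ so that $\chi(\cos2\pi t)=j$ whenever $\dist(t+t_j,\Z)\le2\delta$, and set
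\[
 X_j:=\{\bz\in\R^d:\dist(z_p+t_j,\Z)>\delta\text{ for all }p\}.
\]
On the open set $X_j$ the map $\bk_j$ is locally constant. Define the following functions of $\bz$:
\begin{equation}\label{eq:locator}
 E(u):=\prod_p\bigl(u-\chi(\cos2\pi z_p)\bigr),\qquad E_j:=E(j),\qquad G_p:=\frac1{E(u_p)},\quad u_p:=2d-1+p.
\end{equation}
Note that $E(u_p)\ge1$. The functions $E_j$ and $G_p$ are $\Z^d$-periodic and of class $C^{s+1}$, and the closed support of $E_j$ lies in $X_j$. In the language of codes, $E$ is the polynomial that locates the erased grids.

\begin{lemma}[Partition of unity and decoding]\label{lem:code}
There are constants $b_j,b_{j,p}$ and vectors $\bv_j\in\R^d$, depending only on $d$, such that
\begin{equation}\label{eq:psi-omega}
 \psi_j:=b_jE_j,\qquad\omega_j(\bze):=E_j\sum_pb_{j,p}G_p\zeta_p
\end{equation}
satisfy, at every $\bz$ and for every $\bze\in\R^d$,
\begin{equation}\label{eq:code}
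 \sum_j\psi_j=1,\qquad\sum_j\omega_j(\bze)\,\bv_j=\bze.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $E$ is monic of degree $d$, so its $d$-th forward difference equals $d!$. The first identity thus holds with $b_j=(-1)^{d-j}/(j!(d-j)!)$ for $j\le d$ and $b_j=0$ otherwise.

Let $\Lambda_j$ be the Lagrange basis for the points $0,\dots,2d-1$, and let $\lambda_p$ be the Lagrange basis for $u_1,\dots,u_d$. Put $b_{j,p}:=\Lambda_j(u_p)$ and $\bv_j:=(\lambda_1(j),\dots,\lambda_d(j))$. Since $E\lambda_i$ has degree $2d-1$,
\[
 \sum_j\omega_j(\bze)\lambda_i(j)=\sum_pG_p\zeta_p\sum_j\Lambda_j(u_p)E(j)\lambda_i(j)
 =\sum_pG_p\zeta_pE(u_p)\lambda_i(u_p)=\zeta_i.\qedhere
\]
\end{proof}

We call the computation of all the numbers $\omega_j(\bze)$ for one vector $\bze$ a \emph{decoding}. By \eqref{eq:psi-omega} it takes $d$ products followed by $2d$ products.

The functions $\by_j$ are discontinuous, and the weights must hide their jumps. Regard the coordinates of the $\by_j$, the $E_j$ and the $G_p$ as formal variables. Let $\mathscr A$ be the unital real algebra generated by the $G_p$ and all the monomials $E_j\by_j^\ba$. For each $j$, let $\mathscr I_j$ be the ideal of $\mathscr A$ generated by the $E_j\by_j^\ba$. It is stable under multiplication by the coordinates of $\by_j$. As functions of $\bz$, the elements of $\mathscr A$ are periodic and of class $C^{s+1}$, and those of $\mathscr I_j$ have closed support in $X_j$.

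\begin{definition}[Reproduction formula]
A \emph{reproduction formula} with $n$ terms consists of grid indices $j(i)$, weights $W_i\in\mathscr I_{j(i)}$, and operators $\mathcal D_i=\sum_{|\ba|\le m}\lambda_{i,\ba}D^\ba$ with constant coefficients, such that
\begin{equation}\label{eq:reproduce}
 P(\bz)=\sum_{i=1}^nW_i(\bz)\,(\mathcal D_iP)\bigl(\bk_{j(i)}(\bz)\bigr)\qquad\text{for all }P\in\mathcal P_m,\ \bz\in\R^d.
\end{equation}
A \emph{weight circuit} for the formula is a layered circuit, made of the primitives in Lemma~\ref{lem:primitives}(a), that computes the polynomials $W_1,\dots,W_n$ from the variables $\by_j,E_j,G_p$.
\end{definition}

\begin{proposition}\label{prop:formulas}
\textnormal{(i)} For all $d,s\in\N$ there is a reproduction formula with $n\le4dJ$ terms and a weight circuit of depth $4$, whose layers have at most $11d^2$, $11d^2$, $2dJ+8d$ and $3n$ neurons.

\textnormal{(ii)} For $s\ge3$ there is a reproduction formula with $\cO(M)$ terms and a weight circuit with $\cO(M)$ neurons in total, whose depth $\Delta$ satisfies $4\le\Delta=\cO(s)$.
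\end{proposition}

The proof is algebraic, and we postpone it to Section~\ref{sec:formulas}. For the rest of this section we fix one of these formulas and denote the depth of its weight circuit by $\Delta$.

\subsection{Sobolev approximation from rounded derivatives}

For $F\in W^{s,\infty}(\R^d)$ and $\bk\in\Z^d$ define
\[
 c_\ba(\bk):=\lfloor D^\ba F(\bk)\rfloor,\qquad
 a_i(\bk):=\sum_{|\ba|\le m}\lambda_{i,\ba}c_\ba(\bk),\qquad
 \cQ F:=\sum_{i=1}^nW_i\cdot(a_i\circ\bk_{j(i)}).
\]
Each factor $a_i\circ\bk_{j(i)}$ is locally constant on a neighborhood of the support of $W_i$. Hence $\cQ F\in C^{s+1}(\R^d)$, and derivatives fall only on the weights.

\begin{lemma}\label{lem:quasi}
If $|F|_{W^{s,\infty}(\R^d)}\le\Gamma$ with $\Gamma\ge1$, then $\|F-\cQ F\|_{W^{s,\infty}(\R^d)}\le C\Gamma$.
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $\bz_0$, and let $\bz\in\bz_0+(-1,1)^d$. Every $\bk=\bk_j(\bz)$ lies in $\bz_0+(-2,2)^d$. By \eqref{eq:taylor}, $|c_\ba(\bk)-D^\ba P(\bk)|\le1+C\Gamma$. By \eqref{eq:reproduce},
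\[
 \cQ F-P=\sum_iW_i\cdot\bigl((a_i-\mathcal D_iP)\circ\bk_{j(i)}\bigr),
\]
so this difference has $C^s$-norm at most $C\Gamma$ on $\bz_0+(-1,1)^d$. Combine this with \eqref{eq:taylor} and let $\bz_0$ vary.
\end{proof}

For $L\in\N$ and $\bb\in\Z^d$, the \emph{$L$-pattern} of $F$ on the block $\bb$ is the array of integers $c_\ba(L\bb+\bm\ell)$, indexed by $|\ba|\le m$ and $\bm\ell\in\{0,\dots,L-1\}^d$.

\begin{lemma}\label{lem:patterns}
For $\Gamma\ge1$ there is $C_1=C_1(d,s,\Gamma)\ge1$ with the following property. If $|F|_{W^{s,\infty}(\R^d)}\le\Gamma$ and $\|F\|_{W^{m,\infty}(\R^d)}\le\Gamma L^s$, then $F$ has at most $\exp(C_1L^d)$ different $L$-patterns.
\end{lemma}

\begin{proof}
Order the points of a block lexicographically. At the first point the integers $c_\ba$ can be chosen in at most $(4\Gamma L^s)^M$ ways. Every later point $\bk'$ has an earlier neighbor $\bk$, which we choose by a fixed rule. By \eqref{eq:taylor},
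\[
 \Bigl|c_\ba(\bk')-\sum_{|\bm\beta|\le m-|\ba|}c_{\ba+\bm\beta}(\bk)\frac{(\bk'-\bk)^{\bm\beta}}{\bm\beta!}\Bigr|\le C\Gamma.
\]
Thus there are at most $(C\Gamma)^M$ choices at each later point. The logarithm of the number of patterns is at most $M\log(4\Gamma L^s)+ML^d\log(C\Gamma)\le C_1L^d$.
\end{proof}

\subsection{Global Sobolev approximation on \texorpdfstring{$(a,b)^d$}{the cube}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Until the last step we take $\Omega=(0,1)^d$. Extend $f$ to $\R^d$ with $\|f\|_{W^{s,\infty}(\R^d)}\le C$. Let $K\ge K_0$ be a real number, where $K_0=K_0(d,s)$ is large.

\smallskip
\noindent\textbf{Step 1}: Two scales.

Let $L\le K$ be a positive integer, to be chosen shortly. Put $K_1:=K/L$ and $K_2:=K$, and define
\[
 F_1(\bz):=K_1^sf(\bz/K_1),\qquad F_2(\bz):=L^s(F_1-\cQ F_1)(\bz/L).
\]
We have $|F_1|_{W^{s,\infty}}\le C$. By Lemma~\ref{lem:quasi} there is $\Gamma=\Gamma(d,s)\ge1$ with $|D^\ba F_2|\le\Gamma L^{s-|\ba|}$ for $|\ba|\le s$. Moreover,
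\[
 f(\bx)-\sum_{e=1}^2K_e^{-s}(\cQ F_e)(K_e\bx)=K^{-s}(F_2-\cQ F_2)(K\bx).
\]
A second application of Lemma~\ref{lem:quasi} gives
\begin{equation}\label{eq:ideal-error}
 \Bigl\|f-\sum_{e=1}^2K_e^{-s}(\cQ F_e)(K_e\,\cdot)\Bigr\|_{W^{r,\infty}(\Omega)}\le CK^{r-s},\qquad0\le r\le s.
\end{equation}
Since $\Gamma$ does not depend on $L$, we may take $C_1$ from Lemma~\ref{lem:patterns} and set
\[
 L:=\Bigl\lfloor\Bigl(\frac{\log K}{2C_1}\Bigr)^{1/d}\Bigr\rfloor\ge1.
\]
Then $F_2$ has at most $K^{1/2}$ different $L$-patterns.

\smallskip
\noindent\textbf{Step 2}: The table.

Put $L_1:=1$, $L_2:=L$ and $Q_e:=\lfloor\lceil K_e\rceil/L_e\rfloor+1\le3K/L$. For $\bz\in(0,K_e)^d$ we can write
\[
 \bk_j(\bz)=L_e\bb_j+\bm\ell_j,\qquad\bb_j\in\{0,\dots,Q_e-1\}^d,\quad\bm\ell_j\in\{0,\dots,L_e-1\}^d.
\]
On these blocks $F_e$ has at most $V_e$ different $L_e$-patterns, where $V_1:=Q_1^d$ and $V_2:=\lfloor K^{1/2}\rfloor$. Number the patterns by distinct elements of $\{0,\dots,V_e-1\}$, and let $\lab(\bb)$ be the number of the pattern on the block $\bb$. For each $e$ we form the following tables.
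\begin{itemize}
\item A table of length $Q_e^d$ holds $\lab(\bb)$ at position $\sum_pb_pQ_e^{p-1}$.
\item For each $i\le n$, a table of length $V_eL_e^d$ holds the number $a_i(L_e\bb+\bm\ell)$, formed from $F_e$, at position $L_e^d\lab(\bb)+\sum_p\ell_pL_e^{p-1}$. This is consistent because $a_i(L_e\bb+\bm\ell)$ depends only on the pattern and on $\bm\ell$. Unused positions hold $0$.
\end{itemize}
Concatenate all these tables into one list $\mu_1,\dots,\mu_U$. The starting positions and $U$ do not depend on $f$, and
\[
 U\le C\bigl((K/L)^d+K^{1/2}L^d\bigr)\le CK^d/\log K.
\]
All entries are bounded by $A:=CK^{s+d}$. Apply Lemma~\ref{lem:memory} with $H:=\lceil4\pi AK^s\rceil$. We obtain a phase $\phi$ such that
\begin{equation}\label{eq:read}
 |\rd(i,\phi)-\mu_i|\le\tfrac14K^{-s}\quad(1\le i\le U),\qquad H^U\le\exp(CK^d).
\end{equation}

\smallskip
\noindent\textbf{Step 3}: A circuit with exact floors.

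An identity node in layer $1$ receives the constant argument $\phi$, and its output is carried for as long as it is needed. This is the only place where $f$ enters. For each $e$ we build the following circuit with input $\bz=K_e\bx$. We reserve three layers of five neurons for each floor.

The first branch reads the table. For each $j$ it proceeds as follows.
\begin{itemize}
\item Layers $1$--$3$ compute $\bk_j=\lfloor\bz+t_j\bm1\rfloor$ and $\bb_j=\lfloor(\bz+t_j\bm1)/L_e\rfloor$. One copy of $\bz$ is carried for all $j$. The vectors $\by_j$ and $\bm\ell_j$ are affine functions of these outputs.
\item Layers $4$--$5$ read $\lab(\bb_j)$ by means of $\rd$. Layers $6$--$8$ add $1/2$ and take the floor, which returns the exact label by \eqref{eq:read}. The number $\sum_p\ell_{j,p}L_e^{p-1}$ is carried through these five layers.
\item The resulting position is carried to layer $\Delta+4$. Layers $\Delta+5$ and $\Delta+6$ read $a_i(\bk_j)$ for every $i$ with $j(i)=j$.
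\end{itemize}
The second branch computes the weights.
\begin{itemize}
\item Layer $1$ computes $\cos2\pi z_p$, and layers $2$--$3$ apply $\chi$.
\item Layers $4$--$5$ compute the coefficients of $E$ by Lemma~\ref{lem:primitives}(e). Layer $6$ computes the $G_p$ and carries the $E_j$. The $\by_j$ are carried through these three layers.
\item Layers $7$ to $\Delta+6$ contain the weight circuit.
\end{itemize}
Layer $\Delta+7$ multiplies each weight by the corresponding table value, and the output is the sum of the $n$ products. By \eqref{eq:read}, all coefficients are bounded by $\exp(CK^d)$.

\smallskip
\noindent\textbf{Step 4}: Removing the floors.

Put $X_{j,e}:=X_j\cap(0,K_e)^d$. On this set, every floor in the first branch for grid $j$ has its argument at distance at least $\delta/L$ from $\Z$. The value read for $a_i(\bk_j)$ is locally constant there, with error at most $K^{-s}/4$.

Replace every floor by $\flo_\lambda$, and mark the new values with a hat. We apply Lemma~\ref{lem:stability} to the first branch for grid $j$ on $X_{j,e}$, with $R=\exp(CK^d)$. Together with Lemma~\ref{lem:floor}, it provides $\lambda\le\exp(CK^d)$, independent of $f$, such that
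\begin{equation}\label{eq:hat}
 \|\hat\by_j-\by_j\|_{C^s(X_{j,e})}\le K^{-s}/A,\qquad
 \|\hat a_i-a_i\circ\bk_j\|_{C^s(X_{j,e})}\le K^{-s}\quad\text{if }j(i)=j.
\end{equation}

We need no estimate outside $X_j$. Indeed, $E_j$ and $G_p$ have not changed, and $E_j$ has closed support in $X_j$. Hence $E_j\hat\by_j^\ba$ is within $CK^{-s}/A$ of $E_j\by_j^\ba$ in $C^s$ on the whole cube $(0,K_e)^d$. Since $W_i\in\mathscr I_{j(i)}$, the same bound holds for $\hat W_i-W_i$, and $\hat W_i$ also has closed support in $X_{j(i)}$. Leibniz's rule, \eqref{eq:hat} and $|a_i|\le A$ now give
\begin{equation}\label{eq:circuit-error}
 \Bigl\|\sum_i\hat W_i\hat a_i-\cQ F_e\Bigr\|_{C^s((0,K_e)^d)}\le CK^{-s}.
\end{equation}

\smallskip
\noindent\textbf{Step 5}: Network realization.

Run the circuits for $e=1,2$ in parallel, and add their outputs with the factors $K_e^{-s}$. This is a layered circuit of simulable primitives. Its list of nodes depends only on $d$ and $s$, its coefficients are bounded by $\exp(CK^d)$, and its reciprocal nodes receive $E(u_p)\ge1$. Lemma~\ref{lem:compile} gives a $\sigma$-activated network $\Phi$ within $K^{-s}$ of it in $C^s(\Omega)$. By \eqref{eq:ideal-error}, \eqref{eq:circuit-error} and $K_e\ge1$,
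\begin{equation}\label{eq:final}
 \|\Phi-f\|_{W^{r,\infty}(\Omega)}\le CK^{r-s},\qquad0\le r\le s.
\end{equation}
The parameters of $\Phi$ are bounded by $\exp(C_2K^d)$ for a constant $C_2$. The node that receives $\phi$ becomes the single neuron $\sigma(t_*+h\phi)$. Its bias is the only parameter that depends on $f$.

\smallskip
\noindent\textbf{Step 6}: Counting neurons.

For the formula of Proposition~\ref{prop:formulas}(i) the depth is $\Delta+7=11$. The following table bounds the layer sizes for one value of $e$. The summand $1$ accounts for $\phi$.
\[
\begin{array}{c|c|c}
\text{layers}&\text{first branch}&\text{second branch}\\\hline
1\text{--}3&20d^2+d+1&d(2s+12d)\\
4\text{--}6&12d+1&2d^2+\max\{d^2,4d\}\\
7\text{--}8&12d+1&11d^2\\
9&4n&2dJ+8d\\
10&2n&3n
\end{array}
\]
Layer $11$ has $3n$ neurons. Since $n\le4dJ$ and $2s+2\le6J$, every layer has at most $32d^2+20dJ$ neurons. Doubling gives the width $8d(8d+5J)$.

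For the formula of Proposition~\ref{prop:formulas}(ii) the depth is $\cO(s)$. Outside the two weight circuits there are $\cO(d^2+sd+d\Delta+n)$ neurons. For $s\ge3$ we have $d^2\le2M$ and $sd\le2md\le2M$. The total is therefore $\cO(M)$.

\smallskip
\noindent\textbf{Step 7}: Rescaling and the choice of $K$.

For a general cube, absorb $\bx\mapsto(\bx-a\bm1)/(b-a)$ into the first layer and a normalizing constant into the output. This changes only the constants $C$ and $C_2$, which now also depend on $a$ and $b$. Given $B$, let $K:=(\log B/C_2)^{1/d}$. If $K\ge K_0$, then \eqref{eq:final} gives \eqref{eq:rate}. Otherwise $B$ is bounded, and the zero network satisfies \eqref{eq:rate} with a larger $C$.
\end{proof}

\section{Proof of Proposition~\ref{prop:formulas}}\label{sec:formulas}

We construct three formulas. The first proves (i), and also proves (ii) when $\min\{m,d\}\le13$. The second covers $m\ge14$ and $d\ge m^4$. The third covers $14\le d<m^4$. These ranges include all pairs $(m,d)$. We begin with three tools.

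\smallskip
\noindent\textbf{Polar forms.}
Fix $\bz$ and $P\in\mathcal P_m$. Let $T$ and $\bxi=(\xi_1,\dots,\xi_d)$ be formal variables. Define a linear functional on the forms of degree $m$ in $(T,\bxi)$ by
\[
 \langle T^{m-|\ba|}\bxi^\ba\rangle:=\frac{(m-|\ba|)!}{m!}D^\ba P(\bz).
\]
Taylor's formula says that $\langle(T+\bu\cdot\bxi)^m\rangle=P(\bz+\bu)$. Put $T_j:=T-\by_j\cdot\bxi$. Then $\langle(T_j+\bu\cdot\bxi)^m\rangle=P(\bk_j+\bu)$, and comparing coefficients of $\bu^\ba$ gives
\[
 \langle T_j^{m-|\ba|}\bxi^\ba\rangle=\frac{(m-|\ba|)!}{m!}D^\ba P(\bk_j).
\]
Consequently, any identity
\begin{equation}\label{eq:polar}
 T^m=\sum_{i=1}^nW_i\,h_i(T_{j(i)},\bxi),
\end{equation}
valid at every $\bz$, with fixed forms $h_i$ of degree $m$ and $W_i\in\mathscr I_{j(i)}$, yields a reproduction formula with weights $W_i$.

\smallskip
\noindent\textbf{Distributing a polynomial among the grids.}
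Divide the monomials of each degree, in some of the variables $\xi_p$, into groups $g$ of $d$ elements. Pad the last group of each degree with zeros. For a polynomial $\gamma$ in these variables, let $\gamma_g\in\R^d$ be its coefficient vector on the group $g$, with zeros in the padded places. Let $u_{j,g}$ be the combination of the elements of $g$ with coefficient vector $\bv_j$. By \eqref{eq:code}, the operators
\begin{equation}\label{eq:distribute}
 \cS_j\gamma:=\sum_g\omega_j(\gamma_g)\,u_{j,g}\qquad\text{satisfy}\qquad\sum_j\cS_j\gamma=\gamma.
\end{equation}
They are linear and preserve homogeneous degrees. Applying all of them takes one decoding per group.

\smallskip
\noindent\textbf{Evaluation and interpolation.}
For each space of forms we fix a unisolvent set of points. Passing between coefficients and values is a fixed linear map and uses no neurons. In particular, multiplying two forms takes one scalar multiplication for each coefficient of the result.

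\smallskip
Below we write
\[
 \bze:=\sum_j\psi_j\by_j,\qquad\omega_j:=\omega_j(\bze).
\]
The coordinates of $\bze$ belong to $\mathscr A$, and $\psi_j,\omega_j\in\mathscr I_j$.

\subsection{Lowering the degree by one}

If $m=0$, we use $P(\bz)=\sum_j\psi_jP(\bk_j)$ and carry the $\psi_j$ through four layers. Let $m\ge1$. By \eqref{eq:code},
\[
 \sum_j(\psi_jT_j+\omega_j\,\bv_j\cdot\bxi)=T-\bze\cdot\bxi+\bze\cdot\bxi=T.
\]
Therefore
\[
 T^m=\sum_j(\psi_jT_j+\omega_j\,\bv_j\cdot\bxi)\,(T_j+\by_j\cdot\bxi)^{m-1}.
\]
Expanding the last factor gives an identity \eqref{eq:polar}. Its weights are $\psi_j\by_j^\ba$ and $\omega_j\by_j^\ba$ for $|\ba|\le m-1$, so $n\le4dJ$.

The first layer of the weight circuit computes the products $\psi_jy_{j,p}$ and carries all inputs. It uses at most $6d^2+2d^2+3d\le11d^2$ neurons. The second computes the $G_p\zeta_p$ and carries the $\by_j$ and $E_j$, with at most $7d^2$ neurons. The third computes the $\omega_j$ and the monomials $\by_j^\ba$ and carries the $E_j$, with at most $6d+2dJ+2d$ neurons. The fourth forms the $n$ weights as products. This proves (i).

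For $m\ge2$ we have $d^2\le2M$ and
\[
 dJ=\frac{dm}{m+d}M\le\min\{m,d\}\,M.
\]
Hence (ii) holds when $\min\{m,d\}\le13$.

\subsection{Lowering the degree by two}

Let $m\ge14$ and $d\ge m^4$. Define the quadratic form $q$ and the linear forms $l_j$ by
\[
 q(\bxi):=\sum_j\bigl[2\omega_j(\bv_j\cdot\bxi)(\by_j\cdot\bxi)-\psi_j(\by_j\cdot\bxi)^2\bigr],\qquad
 l_j(\bxi):=\tfrac12\,\omega_j\bigl(\nabla q(\bxi)\bigr).
\]
Expanding $T_j=T-\by_j\cdot\bxi$ and using \eqref{eq:code}, we find
\begin{equation}\label{eq:quadratic}
 \sum_j\bigl[\psi_jT_j^2+2\omega_jT_j(\bv_j\cdot\bxi)\bigr]=T^2-q,\qquad
 \sum_j(\bv_j\cdot\bxi)\,l_j=\tfrac12\,\bxi\cdot\nabla q=q.
\end{equation}
Write $m=2\kappa+\iota$ with $\iota\in\{0,1\}$. Then
\[
 T^m=(T^2-q)Z+T^\iota q^\kappa,\qquad Z:=T^\iota\sum_{i=0}^{\kappa-1}T^{2(\kappa-1-i)}q^i.
\]
If $\iota=0$, put $c:=q$. If $\iota=1$, put $c:=\sum_j(\by_j\cdot\bxi)(\bv_j\cdot\bxi)l_j$; the second identity in \eqref{eq:quadratic} then gives $Tq=\sum_jT_j(\bv_j\cdot\bxi)l_j+c$. In both cases $\rho:=q^{\kappa-1}c$ is a form of degree $m$ in $\bxi$ alone. Distributing it by \eqref{eq:distribute}, we obtain
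\begin{equation}\label{eq:second-formula}
 T^m=\sum_j\bigl[T_j^2\,Y_j+T_j(\bv_j\cdot\bxi)\,Z_j+\cS_j\rho\bigr],\qquad
 Y_j:=\psi_jZ,\quad Z_j:=2\omega_jZ+\iota\,l_jq^{\kappa-1}.
\end{equation}

Expand the forms $Y_j$ and $Z_j$, which have degree $m-2$, in the variables $(T_j,\bxi)$. Then \eqref{eq:second-formula} is an identity \eqref{eq:polar}. Its weights are the coefficients of these expansions and the numbers $\omega_j(\rho_g)$. They lie in $\mathscr I_j$: the coefficients of $q$ and $c$ lie in $\mathscr A$, while $\psi_j$, $\omega_j$ and the coefficients of $l_j$ lie in $\mathscr I_j$. Put
\[
 M':=\binom{m-2+d}{d}=\frac{m(m-1)}{(m+d)(m+d-1)}M,\qquad\text{so that}\qquad dm^2M'\le\frac{m^4}{d}M\le M.
\]
The number of terms is at most $4dM'+2d\lceil M/d\rceil=\cO(M)$.

The weights are computed in four stages.
\begin{enumerate}
\item Compute the $\omega_j$ and the coefficients of $q$, $l_j$ and $c$ directly from their definitions. This takes $\cO(d^4)$ products, and $d^4\le24\binom{d+4}{4}\le24M$.
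\item Evaluate each $Y_j$ and $Z_j$ at $M'$ points $(T_j,\bxi)$, and evaluate $q^{\kappa-1}$ at no more than $M'$ points $\bxi$. At a fixed point, $T=T_j+\by_j\cdot\bxi$, $q(\bxi)$ and $l_j(\bxi)$ are affine functions of known quantities. Both $Z$ and $q^{\kappa-1}$ are polynomials of degree at most $m$ in the two numbers $T$ and $q(\bxi)$. Each point thus costs $\cO(m^2)$ neurons, and the stage costs $\cO(dm^2M')=\cO(M)$.
\item Multiply the forms $q^{\kappa-1}$ and $c$. This takes at most $M$ products.
\item Perform one decoding for each group of coefficients of $\rho$. This takes at most $3d\lceil M/d\rceil$ products.
\end{enumerate}
The number of layers is bounded by an absolute constant. Carrying intermediate values therefore changes the total only by a constant factor. This proves (ii) in the present range.

\subsection{Coding half of the variables}

Let $14\le d<m^4$. Put $d':=\lfloor d/2\rfloor$ and $d'':=d-d'$, and split $\bxi=(\bxi',\bxi'')$ and $\by_j=(\by_j',\by_j'')$ accordingly. Let $M_*:=\binom{m+d''}{d''}$. This bounds the number of monomials of degree at most $m$ in either half of the variables. Since $d'\ge\max\{7,d/3\}$,
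\[
 \frac M{M_*}=\prod_{i=d''+1}^d\frac{m+i}{i}\ge\Bigl(1+\frac md\Bigr)^{d'}\ge\binom{d'}7\Bigl(\frac md\Bigr)^7\ge\Bigl(\frac m{21}\Bigr)^7.
\]
Together with $d<m^4$, this gives
\begin{equation}\label{eq:half}
 dm^3M_*\le21^7M.
\end{equation}

We work with power series modulo terms of degree greater than $m$, and we use the operators $\cS_j$ for the variables $\bxi'$ only. Define
\[
 \mathcal N\gamma:=\sum_j\bigl(1-e^{-\by_j'\cdot\bxi'}\bigr)\cS_j\gamma.
\]
This linear operator raises the order of vanishing at the origin, so $\mathcal N^{m+1}=0$. Let $\gamma:=\sum_{i=0}^m\mathcal N^i1$. Its coefficients lie in $\mathscr A$. By \eqref{eq:distribute},
\[
 \sum_je^{-\by_j'\cdot\bxi'}\cS_j\gamma=\gamma-\mathcal N\gamma=1.
\]
Fix $\bz$, and hence all coefficients in this identity. Substitute $\bxi=\nabla$ and apply the result to $P\in\mathcal P_m$. Since $e^{\bu\cdot\nabla}$ is translation by $\bu$,
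\begin{align*}
 P(\bz)&=\sum_j\bigl[(\cS_j\gamma)(\nabla')\,e^{\by_j''\cdot\nabla''}P\bigr](\bk_j)\\
 &=\sum_j\ \sum_{\deg g+|\ba|\le m}\omega_j(\gamma_g)\,(\by_j'')^\ba\,
 \Bigl[u_{j,g}(\nabla')\frac{(\nabla'')^\ba}{\ba!}P\Bigr](\bk_j).
\end{align*}
This is a reproduction formula with weights $\omega_j(\gamma_g)(\by_j'')^\ba\in\mathscr I_j$.

Let $h_l$ be the number of monomials of degree $l$ in $\bxi'$. Then $\sum_{l=0}^mh_l\binom{m-l+d''}{d''}=M$. By \eqref{eq:half}, the number of terms is
\[
 n=2d\sum_{l=0}^m\Bigl\lceil\frac{h_l}d\Bigr\rceil\binom{m-l+d''}{d''}\le2M+2d(m+1)M_*=\cO(M).
\]

It remains to compute the weights. The first layer computes all monomials of degree at most $m$ in each $\by_j'$ and in each $\by_j''$. These $\cO(dM_*)$ values, together with the $E_j$ and $G_p$, are carried throughout. Starting from $\gamma=1$, we apply the update $\gamma\mapsto1+\mathcal N\gamma$ a total of $m$ times.

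An update consists of at most $M_*$ decodings, followed by $\cO(m^2)$ products of forms in $\bxi'$ for each $j$. Only products of degree at most $m$ are needed, and each takes at most $M_*$ scalar multiplications. An update thus uses three layers and $\cO(dm^2M_*)$ neurons. Finally, two layers compute the $\omega_j(\gamma_g)$, and one layer of $n$ products computes the weights. The depth is $3m+4$, and the number of neurons is $\cO(dm^3M_*)+3n=\cO(M)$ by \eqref{eq:half}. This completes the proof of Proposition~\ref{prop:formulas}.\qed

\section{Proof of Theorems~\ref{thm:neurons} and~\ref{thm:parameters}}\label{sec:lower}

For the first theorem we use three facts about semialgebraic sets \cite[Section~2.8]{BCR}. Dimension is additive under products. A polynomial image is semialgebraic and has no larger dimension. The closure of a semialgebraic set has the same dimension as the set.

\begin{proof}[Proof of Theorem~\ref{thm:neurons}]
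Let $W$ be the number of parameters of the architecture. Let $Z\subseteq\R^m$ be a semialgebraic set of dimension $\nu=\nu_m(\varrho)$ that contains all the vectors $(\varrho'(t),\dots,\varrho^{(m)}(t))$. Fix distinct points $\bx_1,\dots,\bx_k\in\Omega$ and put
\[
 \mathcal J(g):=\bigl(D^\ba g(\bx_i)\bigr)_{1\le i\le k,\ 1\le|\ba|\le m}\in\R^{k(M-1)}.
\]
Apply the chain rule inductively over the neurons. It expresses $\mathcal J(\Phi)$ as a polynomial in the weights and in the numbers $\varrho^{(l)}(t)$, where $1\le l\le m$ and $t$ is the argument of a neuron at one of the points $\bx_i$. This polynomial depends only on the architecture.

Thus all the vectors $\mathcal J(\Phi)$ lie in one polynomial image of $\R^W\times Z^{Nk}$. The closure of this image has dimension at most $W+\nu Nk$. On the other hand, every vector in $\R^{k(M-1)}$ equals $\mathcal J(f)$ for some $f\in C_c^\infty(\Omega)$. By hypothesis the closure is the whole space, so
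\[
 k(M-1)\le W+\nu Nk.
\]
Divide by $k$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parameters}]
After an affine change of variables we may take $\Omega=(0,1)^d$. The constants may now depend on $\varrho$ and on the architecture, which has $W$ parameters.

Let $\bm e_1$ be the first coordinate vector and put $\bu_i:=(\bm1+i\bm e_1)/(r+2)\in\Omega$ for $0\le i\le r$. Choose $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|_{W^{s,\infty}}\le1$, with $4c_0:=\varphi(\bu_0)>0$, and with $\varphi(\bu_i)=0$ for $i\ge1$. For $K\in\N$ and $S\subseteq\{0,\dots,K-1\}^d$, the function
\[
 f_S(\bx):=K^{-s}\sum_{\bk\in S}\varphi(K\bx-\bk)
\]
lies in the unit ball of $W^{s,\infty}(\Omega)$. Consider the finite differences
\[
 \lambda_{\bk}(g):=\sum_{i=0}^r(-1)^i\binom ri\,g\Bigl(\frac{\bk+\bu_i}K\Bigr).
\]
For continuous $g\in W^{r,\infty}(\Omega)$ they satisfy
\[
 |\lambda_{\bk}(g)|\le K^{-r}\|g\|_{W^{r,\infty}},\qquad|\lambda_{\bk}(g)|\le2^r\|g\|_{L^\infty}.
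\]
Moreover, $\lambda_{\bk}(f_S)$ equals $4c_0K^{-s}$ for $\bk\in S$ and $0$ otherwise.

Suppose that each $f_S$ has a network $\Phi_S$ with parameters in $[-B,B]$ and $\|\Phi_S-f_S\|_{W^{r,\infty}}\le c_0K^{r-s}$. If $\bk$ belongs to exactly one of $S$ and $S'$, then $|\lambda_{\bk}(\Phi_S-\Phi_{S'})|\ge2c_0K^{-s}$. Hence
\[
 \|\Phi_S-\Phi_{S'}\|_{L^\infty(\Omega)}\ge2^{1-r}c_0K^{-s}\qquad(S\ne S').
\]
Since $\varrho$ is Lipschitz, induction over the layers shows that the map from parameters in $[-B,B]^W$ to $L^\infty(\Omega)$ is Lipschitz with constant $B^C$. The cube $[-B,B]^W$ therefore contains $2^{K^d}$ points at mutual distances at least $2^{1-r}c_0K^{-s}B^{-C}$. Comparing volumes gives $K^d\le C(\log B+\log K)$, and so $K\le C_3(\log B)^{1/d}$.

For $K:=\lfloor C_3(\log B)^{1/d}\rfloor+1$ the supposition must fail. Some $f_S$ then has approximation error at least $c_0K^{r-s}\ge c(\log B)^{-(s-r)/d}$.
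\end{proof}

\section{Conclusion}\label{sec:conclusion}

The elementary analytic sigmoid \eqref{eq:sigma} is super-expressive in Sobolev norms of every order. Depth $11$ suffices in all dimensions. For $s\ge3$, the least number of neurons for approximation in $W^{s-1,\infty}$ is $\binom{s+d-1}{d}$ up to absolute constants. The same networks have the slowest parameter growth possible for a Lipschitz activation, and the target enters through one bias.

Some questions remain. For $s=1,2$ our networks have $\cO(d^2)$ neurons, and we do not know whether this order is necessary. We also do not know whether the optimal size can be reached at a depth independent of $s$; only the third formula in Section~\ref{sec:formulas} needs growing depth. Finally, Theorem~\ref{thm:parameters} shows that very large parameters are unavoidable at fixed size. It would be interesting to find the sharp tradeoff between width and parameter magnitude in Sobolev norms, as \cite{LSYZ} did in $L^p$.

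\end{document}
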